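# Predefined Parameter Transfer on Nonconvex Pareto Fronts: Upper and Lower Bounds for Weighted Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing weighted sums of $m$ task losses misses the concave parts of a Pareto front. This paper determines how much changes when the weighted-sum subproblems exchange parameters through nonnegative scalar coefficients fixed before training. Consider a compact set of nondegenerate Pareto points, each of which can be approached from the initial model by some reweighted gradient flow. Suppose that their weighted-sum Hessians have negative eigenvalues $-\nu_1,\dots,-\nu_p$ and least positive eigenvalue $\mu$. For small step sizes, a random transfer schedule matches the losses of all these points within $\epsilon$ using $\tilde O(\epsilon^{-E})$ gradients, where
$$E=(m-1)+\tfrac12\textstyle\sum_{q=1}^p(1+\nu_q/\mu).$$
For every such spectrum, we construct $\ell$-smooth problems on which this exponent is optimal in the small-step limit. The lower bound covers every predefined schedule with self-coefficients at least $1/2$, step size $\alpha\le1/(2\ell)$, and starting points near the initial model. Its exponent differs from $E$ only by a factor $1-\alpha\ell$ on the terms $\nu_q/\mu$. On the same problems, independent training from the initial model never approaches the target set, while weights that react to the losses need only $\tilde O(\epsilon^{-(m-1)})$ gradients.

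## I. Introduction

Pareto multi-task learning seeks a collection of models that represents the available compromises among conflicting tasks. The MT²O method of Bai, Gupta, and Ong [1] assigns one model to each scalarized subproblem. It trains them together by multi-task gradient descent (MTGD), which combines each gradient step with an average over other models.

The convergence analysis in [1] assumes strongly convex subproblems, but the experiments go further. On the MNIST-type benchmarks, weighted sums with predefined scalar transfer coefficients outperform weighted sums without transfer, and the authors suggest that transfer mitigates nonconvexity. For synthetic problems with concave fronts, they switch to a smoothed Tchebycheff scalarization. This raises the question of whether better transfer coefficients could make that switch unnecessary, and at what cost.

The classical objection to weighted sums [2], [3] does not settle the question. It concerns minimizers, whereas an MTGD iterate has inherited parameters from many subproblems and need not minimize any of them. We therefore study the iterates themselves, and obtain three results.

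- **Transfer reaches concave fronts.** With a small step size, a random schedule covers any compact set of regular, reachable Pareto points using $\tilde O(\epsilon^{-E})$ gradients (Theorem 1). Transfer stops after a number of iterations independent of $\epsilon$.
- **Redesigning the coefficients cannot improve the worst-case exponent in the small-step limit.** On explicit problems, every predefined scalar schedule started near the initial model needs $\Omega(\epsilon^{-E_\alpha})$ gradients (Theorem 2). Here $E_\alpha\to E$ as $\alpha\to0$, and $E_\alpha\ge E/2$ for every step size allowed in [1].
- **The loss is visible in hypervolume convergence.** For any $\kappa=\ell/\mu>2$, our examples include $E=(m-1)(\kappa+1)/2$. With two tasks and $W$ gradients, the best predefined exponent for the hypervolume gap corresponds to $W^{-2/(\kappa+1)}$ as $\alpha\to0$. Feedback from the losses gives $\tilde O(W^{-1})$ (Corollary 1).

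Section II reviews earlier work, and Section III fixes the model. Section IV presents and analyzes the schedule. Section V constructs the hard problems, and Section VI concludes.

## II. Background

### A. Weighted Sums in Multi-Task Learning

Das and Dennis [2] explain why minimizers of weighted sums miss nonconvex parts of a front. Xin et al. [4] nevertheless find scalarization competitive with specialized optimizers on deep networks. In response, Hu et al. [3] give necessary and sufficient conditions for scalarization to trace the front in two under-parameterized linear regimes. Under hidden convexity, Jiang et al. [5] show how to steer the weights to traverse the front evenly. These results do not bound the cost of approaching points that minimize no weighted sum.

### B. Varying the Weights and Mixing the Models

The closest precursor of our positive result is the dynamic weighted aggregation of Jin, Olhofer, and Sendhoff [6]. They observed that an evolution strategy with scheduled weights and an archive can collect points on concave fronts. Random loss weighting [7] and the interpolation of separately trained models [8] are related devices.

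Other methods let the weights depend on the current losses or gradients. They include exact Pareto optimal search [9], smooth Tchebycheff scalarization [10], and dynamic reward weighting [11]. We know of no earlier convergence rate or lower bound on concave fronts for predefined weights combined with parameter mixing.

### C. Dynamics Near Saddle Points

Gradient descent from a random start almost surely does not converge to a strict saddle [12]. That unstable eigenvalues govern the volume of orbits staying near a hyperbolic set is classical [13]. They also govern the number of open-loop controls needed to keep a system in a given set [14].

Our upper bound combines this volume principle with a boundary value problem in the style of Shilnikov [15]. It also uses the fact that mixing coefficients determine the weighted sum that a network effectively descends [16]. Our lower bound borrows sign preservation from cooperative systems [17] and invariant convex regions from reaction–diffusion theory [18]. Its main new ingredient is a convex region that constrains a model together with its sensitivity to the problem data.

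## III. Preliminaries

### A. Multi-Task Gradient Descent with Predefined Transfer

Let $L^1,\dots,L^m:\mathbb R^d\to\mathbb R$ have $\ell$-Lipschitz gradients, where $d\ge m\ge2$. Put $k=m-1$ and $\mathbf L=(L^1,\dots,L^m)$. For $\lambda$ in the probability simplex $\Delta$, let $f_\lambda=\sum_j\lambda^jL^j$. With exact gradients and scalar coefficients, MTGD is

$$\theta_i^{t+1}=\sum_{j=1}^NM_{ij}^t\theta_j^t-\alpha\nabla f_{\lambda_i^t}(\theta_i^t),\qquad 1\le i\le N,\quad 0\le t<T. \tag{1}$$

We impose

$$M_{ij}^t\ge0,\qquad \sum_jM_{ij}^t=1,\qquad M_{ii}^t\ge\tfrac12,\qquad 0<\alpha\le\tfrac1{2\ell}. \tag{2}$$

These conditions come from [1, Theorem 1]. That result also has constant weights, symmetric coefficients, and a time at which transfer stops. Our lower bound needs none of these three restrictions, and our upper bound can respect all of them.

**Definition 1 (Predefined Run).** A run of (1)–(2) is *predefined* if $N,T,\alpha$ are fixed and the weights, coefficients, and initial models are chosen, possibly at random, without evaluating the losses. They may depend on the accuracy and on the family from which the problem is drawn. The *work* is $W=NT$, and the *archive* is the set of all iterates.

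**Definition 2 (Covering).** A model $\theta$ *$\epsilon$-covers* $\theta^*$ if $L^j(\theta)\le L^j(\theta^*)+\epsilon$ for all $j$. A run $\epsilon$-covers $\theta^*$ if some model in its archive does.

### B. Target Points

**Definition 3 (Regular Point).** A Pareto optimal point $\theta^*$ is *regular* if the losses are $C^3$ near it and:

1. $\nabla f_{\lambda^*}(\theta^*)=0$ for some $\lambda^*\in\Delta$ with positive entries;
2. the $d\times k$ matrix $G$ with columns $\nabla(L^j-L^m)(\theta^*)$, $j\le k$, has rank $k$;
3. $H=\nabla^2f_{\lambda^*}(\theta^*)$ is nonsingular, and is positive definite on $\ker G^\top$.

Then $H$ has $p\le k$ negative eigenvalues $-\nu_1,\dots,-\nu_p$ and a least positive eigenvalue $\mu$. If $p\ge1$, the point is a saddle of the only weighted sum for which it is stationary. Define

$$E_\alpha=k+\frac12\sum_{q=1}^p\Big(1+(1-\alpha\ell)\frac{\nu_q}{\mu}\Big),\qquad E=E_0. \tag{3}$$

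**Definition 4 (Reachable Point).** A point is *reachable* from $\theta^0$ if, for every $\eta>0$, there is a measurable weight path $\lambda(t)\in\Delta$ for which the flow $x'=-\nabla f_{\lambda(t)}(x)$, $x(0)=\theta^0$, passes within $\eta$ of it.

For example, any limit of a gradient flow with adaptively chosen weights is reachable. The schedule below is not told which path works.

## IV. A Random Transfer Schedule and its Theoretical Analysis

### A. The Schedule

The population consists of independent groups. Each group has $m$ *helpers*, where helper $j$ descends $L^j$, and one *worker*, whose constant weight $\lambda$ is uniform in $\Delta$. For $\pi\in\Delta$, a *$\pi$-step* updates every member $i$ of the group by
$$\theta_i\leftarrow\tfrac12\theta_i+\tfrac12\sum_{j=1}^m\pi^j\theta_j-\alpha\nabla f_{\lambda_i}(\theta_i),$$
where the sum runs over the helpers.

**Algorithm 1** (one group, with parameter $n$). All members start at $\theta^0$, and all draws are independent and uniform.

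1. *Steer.* Repeat $n$ times: draw $\pi\in\Delta$ and $\tau'\in[0,1]$, and take $\lceil\tau'/\alpha\rceil$ $\pi$-steps.
2. *Spread.* Draw $\tau\in[0,1]$, and take $\lceil\tau/\alpha\rceil$ steps without transfer.
3. *Aim.* Draw $\pi\in\Delta$, and take one $\pi$-step.
4. *Release.* Continue without transfer.

### B. Covering Nonconvex Fronts by Transfer

We first set up notation at a regular point $\theta^*$. Identify a weight with its first $k$ coordinates, so that $\nabla f_\lambda(\theta^*)=G(\lambda-\lambda^*)$. Let $X_-$ and $X_+$ be the negative and positive spectral subspaces of $H$, and write $x=x_-+x_+$ accordingly.

Put $V=G^\top X_-$. By condition 3, $G^\top$ is injective on $X_-$, so $\dim V=p$. Also $V^\perp=\{\sigma:G\sigma\in X_+\}$. The two linear maps

$$V\ni a\mapsto(Ga)_-\in X_-,\qquad X_-\times V^\perp\ni(x,\sigma)\mapsto G^\top x-G^\top H^{-1}G\sigma\in\mathbb R^k \tag{4}$$

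are invertible. The first has kernel $V\cap V^\perp=0$. If the second vanishes at $(x,\sigma)$, its inner product with $\sigma$ gives $(G\sigma)^\top H^{-1}G\sigma=0$. Since $G\sigma\in X_+$, this forces $\sigma=0$, and then $x=0$.

**Theorem 1.** *Let $P$ be a compact set of regular points that are reachable from $\theta^0$ and have exponent at most $E$. There are $n$ and $\alpha_0>0$ with the following property. For each $\alpha\le\alpha_0$ there is $C$ such that, for all small $\epsilon$, Algorithm 1 with $\lceil C\epsilon^{-E}\log(1/\epsilon)\rceil$ groups and $\lceil C\log(1/\epsilon)\rceil$ iterations $\epsilon$-covers all of $P$ with probability at least $1-\epsilon$.*

*Proof.* We show that one group covers a given $\theta^*\in P$ with probability at least $c\epsilon^E$. The data $\lambda^*,G,H,X_\pm$ vary continuously on $P$, so all constants can be taken uniform in $\theta^*$.

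*Step 1: steering.* We claim that for each $\eta>0$ there are $n,\alpha_0,c_0>0$ such that, for $\alpha\le\alpha_0$, a set of steering draws of probability at least $c_0$ leaves every member within $\eta$ of $\theta^*$. This holds whatever the worker's weight is.

Take a finite $\eta/4$-net of $P$, and for each net point a weight path whose flow ends within $\eta/4$ of it. By Grönwall's inequality, the endpoint depends continuously on the path in $L^1$. We may therefore approximate these paths by piecewise constant ones with $n$ pieces of length at most one, padding with empty pieces. By continuity, a set of draws of positive probability gives a flow ending within $\eta/2$ of the net point.

It remains to compare the group with this flow. Gradients grow at most linearly, so during steering they are bounded by some $B$ that depends on $n$ but not on $\alpha$. A $\pi$-step maps the diameter $\delta$ of the group to at most $\delta/2+2\alpha B$. Hence $\delta\le4\alpha B$ throughout. The average $\bar\theta=\sum_j\pi^j\theta_j$ then obeys
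$$\bar\theta\leftarrow\bar\theta-\alpha\sum_j\pi^j\nabla L^j(\theta_j)=\bar\theta-\alpha\nabla f_\pi(\bar\theta)+O(\alpha^2),$$
and moves by $O(\alpha)$ when $\pi$ changes. This is a perturbed Euler scheme with total error $O(\alpha)$, which proves the claim.

*Step 2: spreading and aiming.* In Steps 2 and 3, constants do not depend on $\tau,n,\alpha,\epsilon$. Fix a small $\tau_0$, apply Step 1 with $\eta=\tau_0^2$, and assume $\alpha\le\tau_0^2$. Condition on successful steering draws and on a value $\tau\in[\tau_0,2\tau_0]$. The remaining random variables are
$$\sigma=\lambda-\lambda^*,\qquad a=-\tfrac\tau2(\pi-\lambda^*),$$
where $\pi$ is the aiming draw. They are independent and uniform on sets containing balls about $0$ of radii $c$ and $c\tau$, respectively.

Suppose $\|\sigma\|\le\tau^2$. After spreading, helper $j$ is at $\theta^*-\tau\nabla L^j(\theta^*)+O(\tau^2)$, and the worker is at $\theta^*+O(\tau^2)$. Let $\vartheta^t$ be the worker $t$ steps after aiming, and put $x^t=\vartheta^t-\theta^*+H^{-1}G\sigma$. Then

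$$x^0=Ga+\zeta(a,\sigma),\qquad x^{t+1}=Ax^t+\alpha R(x^t,\sigma),\qquad A=I-\alpha H. \tag{5}$$

Here $\zeta$ is Lipschitz and $\|\zeta\|\le C\tau^2$. Near the origin, Taylor's theorem gives
$$\|R\|\le C(\|x\|+\|\sigma\|)^2,\qquad \|DR\|\le C(\|x\|+\|\sigma\|).$$

*Step 3: hitting a prescribed trade-off.* Let $\omega=1-\alpha\mu$, and let $K$ be the least integer with $\omega^K\le\sqrt\epsilon$. Split $a=a_1+a_2$ and $\sigma=\sigma_1+\sigma_2$ along $V\oplus V^\perp$. Fix $a_2$ and $\sigma_1$ with

$$\|a_2\|\le\tau^2,\qquad\|\sigma_1\|\le\tau^2\omega^K, \tag{6}$$

and regard
$$\Psi(a_1,\sigma_2)=G^\top(\vartheta^K-\theta^*)=G^\top x^K-G^\top H^{-1}G\sigma$$
as a map between $k$-dimensional spaces. Call a tuple $(a_1,\sigma_2,x^0,\dots,x^K)$ *good* if
$$\|a_1\|\le\tau^{3/2},\qquad\|\sigma_2\|\le\tau^{3/2}\omega^K,\qquad\|x^t\|\le\tau^{3/2}\omega^t\quad(0\le t\le K).$$
For small $\tau_0$ and $\epsilon$, good tuples lie in the range where Step 2 applies. We claim that every $e$ with $\|e\|\le\tau^2\omega^K$ is the value of $\Psi$ on a good solution of (5).

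Given a good tuple, freeze the vectors $\zeta$ and $R^t=R(x^t,\sigma)$. They satisfy $\|R^t\|\le C\tau^2\omega^{2t}$. Equations (5) and $\Psi=e$ now form a square linear system for a new tuple.

We have $\|A^{-1}\|\le1$ on $X_-$, $\|A\|\le\omega$ on $X_+$, and $\alpha\sum_t\omega^t=1/\mu$. Summing backward on $X_-$ and forward on $X_+$ shows that every solution satisfies
$$\|x_-^t\|\le\|x_-^K\|+C\tau^2\omega^t,\qquad\|x_+^t\|\le\omega^t(\|x^0\|+C\tau^2).$$
Inverting the two maps in (4) gives
$$\|a_1\|+\|x^0\|\le C(\|x_-^0\|+\tau^2),\qquad Z:=\|x_-^K\|+\|\sigma_2\|\le C(\|x_+^K\|+\tau^2\omega^K).$$
Together these yield $Z\le C\omega^K(Z+\tau^2)$. For small $\epsilon$, it follows that
$$Z\le C\tau^2\omega^K,\qquad\|a_1\|\le C\tau^2,\qquad\|x^t\|\le C\tau^2\omega^t.$$

The same estimates with zero data show that the linear system is nonsingular. Choose $\tau_0$ so that $C\tau^2\le\tau^{3/2}$. Solving the system then maps the compact convex set of good tuples continuously into itself. Brouwer's theorem gives a fixed point, which proves the claim.

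*Step 4: the probability of success.* Constants may now depend on $\tau_0,n,\alpha$. Let $\mathcal S$ consist of the pairs $(a_1,\sigma_2)$ whose trajectories are good and satisfy $\|\Psi\|\le\epsilon/4$. For small $\epsilon$, Step 3 shows that $\Psi(\mathcal S)$ is the whole ball of radius $\epsilon/4$.

Along a good trajectory, the map $(x,\sigma)\mapsto(Ax+\alpha R,\sigma)$ has Jacobian $\operatorname{diag}(A,I_k)+O(\alpha\omega^t)$ at time $t$. The product of its $k$ largest singular values is therefore at most $(1+C\alpha\omega^t)^k\prod_q(1+\alpha\nu_q)$. This product of singular values is submultiplicative, so almost everywhere on $\mathcal S$,
$$|\det D\Psi|\le C\prod_q(1+\alpha\nu_q)^K\le C\omega^{-K\sum_q\nu_q/\mu}\le C'\epsilon^{-\sum_q\nu_q/(2\mu)}.$$
The area formula for Lipschitz maps gives $\operatorname{vol}(\mathcal S)\ge c\,\epsilon^{k+\sum_q\nu_q/(2\mu)}$. The choices in (6) have volume at least $c\epsilon^{p/2}$. Integrating over them gives an event of probability at least $c\epsilon^E$.

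On this event, $\|\vartheta^K-\theta^*\|\le C_1\tau^{3/2}\sqrt\epsilon$, where $C_1$ depends only on $\|H^{-1}G\|$. Each $\nabla L^j(\theta^*)$ is $G$ times a vector of norm at most $2$. Hence, for small $\tau_0$,
$$L^j(\vartheta^K)-L^j(\theta^*)\le2\|\Psi\|+\tfrac\ell2C_1^2\tau^3\epsilon\le\epsilon.$$

Finally, apply this bound with $\epsilon/2$ to the $O(\epsilon^{-d})$ points of a $c\epsilon$-net of $P$. Independence of the groups and a union bound finish the proof, since $K=O(\log(1/\epsilon))$. ∎

### C. Symmetric Coefficients

The schedule can be made symmetric. For steering round $i$, add a batch of $J^{n-i+1}$ models whose weight is that round's $\pi$. During round $i$, the helpers, the worker, and batches $i,\dots,n$ each replace half of their parameters by their common mean. Their mean weight is within $O(m/J)$ of $\pi$, so Step 1 holds for a large constant $J$.

In the aiming step, use the coefficient $\pi^j/2$ in both directions between the worker and helper $j$, and no other transfer. The worker's update and the properties of $\zeta$ are unchanged, so the rest of the proof applies.

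### D. Time Complexity

The work is $O(\epsilon^{-E}\log^2(1/\epsilon))$, and transfer ends after $O(n/\alpha)$ iterations. The hidden constant depends on the problem and can be very large. The purpose of Algorithm 1 is to identify the exponent.

## V. Synthetic Examples and the Lower Bound

### A. The Problems

Fix $1\le p\le k$ and positive numbers $\mu,\nu_1,\dots,\nu_p$, and put $\ell=2\mu+\max_q\nu_q$. A model is $\theta=(u,y,z,v)$ with $u,y,z\in\mathbb R^p$ and $v\in\mathbb R^k$. Define $s(\theta)\in\mathbb R^k$ by $s_q=u_q+v_q$ for $q\le p$, and $s_q=v_q$ otherwise. Let $\phi(x)=\int_0^x\min\{1,(t-1)_+\}\,dt$.

The problems are indexed by $\xi\in[-\frac14,\frac14]^p$. Set
$$F_q=-\frac{\nu_q}2u_q^2-\nu_q\xi_qu_q+\frac{3\nu_q}4(|u_q|-2)_+^2+\frac\mu2(y_q^2+z_q^2)-\frac\mu4\big[\phi(y_q+u_q)+\phi(z_q-u_q)\big].$$
Fix a simplex with vertices $b_1,\dots,b_m\in\mathbb R^k$ whose interior contains $[-4\ell,4\ell]^k$. The losses are

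$$L^j(\theta)=F(\theta)-\langle b_j,s(\theta)\rangle,\qquad F=\frac\ell2\|v\|^2+\sum_{q\le p}F_q. \tag{7}$$

Thus $f_\lambda=F-\langle w,s\rangle$ with $w=\sum_j\lambda^jb_j$. The initial model $\theta^0$ has $u=y=z=\mathbf 1$ and $v=0$.

Let $\theta(w)$ be the point with
$$v=w/\ell,\qquad u_q=-\xi_q-w_q/\nu_q,\qquad y=z=0.$$
The target set is $P_\xi=\{\theta(w):w\in\mathcal B\}$, where $\mathcal B=\{w:\|w\|_\infty\le\frac14\min_q\nu_q\}$. Fractions of $P_\xi$ are measured by volume in $w$.

Each coordinate $u_q$ sees a hill between two wells, and the targets lie on the hill. A visit to a well erases sensitivity to $\xi_q$, but it raises $y_q+z_q$. That excess decays at rate $\mu$, while sensitivity on the hill grows at rate $\nu_q$.

### B. Limits of Predefined Transfer

**Theorem 2.** *The losses (7) are coercive and piecewise quadratic, with $\ell$-Lipschitz gradients. Every point of $P_\xi$ is regular, has spectral data $\mu,\nu_1,\dots,\nu_p$, and is reachable from $\theta^0$. There are $C,\epsilon_0>0$, depending only on $m$ and these data, such that the following hold for $\epsilon\le\epsilon_0$.*

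*(a) Let $\xi$ be uniform. For every predefined run whose initial models lie within $1/2$ of $\theta^0$, the expected fraction of $P_\xi$ that is $\epsilon$-covered is at most $CW\epsilon^{E_\alpha}$. In particular, covering $P_\xi$ with probability at least $1/2$ for every $\xi$ requires $W\ge\epsilon^{-E_\alpha}/(2C)$.*

*(b) A run from $\theta^0$ with constant weights and no transfer $\epsilon$-covers no point of $P_\xi$, whatever its work.*

*(c) Gradient descent from $\theta^0$, with weights computed from the current losses, can $\epsilon$-cover $P_\xi$ using $C\epsilon^{-k}\log(1/\epsilon)$ gradients, without knowing $\xi$.*

The proof uses two lemmas. The first describes the geometry of the front.

**Lemma 1.** *On each affine set $\{\theta:s(\theta)=s\}$, the function $F$ has a unique minimizer $\theta_s$. For $\theta^*\in P_\xi$ and every $\theta$,*

$$\max_j\big[L^j(\theta)-L^j(\theta^*)\big]\ge\frac\mu4\|\theta-\theta_{s(\theta)}\|^2+\ell\,\|s(\theta)-s(\theta^*)\|_1. \tag{8}$$

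*Proof.* We have $0\le\phi''\le1$ and $(y+u)^2+(z-u)^2\le4u^2+2y^2+2z^2$. Thus, on every quadratic piece,

$$\operatorname{diag}(-\nu_q-\mu,\tfrac\mu2,\tfrac\mu2)\preceq\nabla^2F_q\preceq\operatorname{diag}(\tfrac{\nu_q}2,\mu,\mu). \tag{9}$$

When $s$ is fixed, $u_q$ and $v_q$ move by opposite amounts. Since $\ell-\nu_q-\mu\ge\mu$, the restriction of $F$ is $\mu/2$-strongly convex.

The minimum value separates as $g(s)=\sum_qg_q(s_q)$. By strong convexity, $\theta_s$ is Lipschitz in $s$, and so is $g_q'=\ell v_q(\theta_s)$. For $q\le p$, stationarity also gives $g_q'=\partial_{u_q}F_q(\theta_s)$. We claim that

$$g_q'\ge-3\ell\ \text{ on }[-1,\infty),\qquad g_q'\le3\ell\ \text{ on }(-\infty,1]. \tag{10}$$

For $q>p$ this is clear. Let $q\le p$ and $s_q\ge-1$. If $u_q\ge-2$ at $\theta_s$, then $\partial_{u_q}F_q\ge-\frac94\nu_q-\frac\mu4\ge-3\ell$. Otherwise $v_q=s_q-u_q>0$, so $g_q'>0$. The second bound is symmetric.

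For $w\in2\mathcal B$, we have $|u_q|\le\frac34$ at $\theta(w)$, so the $\phi$ terms and the term $(|u_q|-2)_+^2$ vanish nearby. Then $\theta(w)$ is stationary for $F-\langle w,s\rangle$, and hence $\theta(w)=\theta_{s(\theta(w))}$.

Write $s=s(\theta)$ and $s^*=s(\theta^*)$. Since $\|s^*\|_\infty\le1$, (10) gives $g(s)-g(s^*)\ge-3\ell\|s-s^*\|_1$. The choice of simplex gives $\max_j\langle b_j,s^*-s\rangle\ge4\ell\|s-s^*\|_1$. Adding these to $F(\theta)-g(s)\ge\frac\mu4\|\theta-\theta_s\|^2$ proves (8). ∎

Next, fix all the random choices of a run as in (a). In every iterate, $v$ is independent of $\xi$, and $(u_q,y_q,z_q)$ is a continuous piecewise affine function of $\xi_q$ alone. A dot denotes the right derivative in $\xi_q$.

Put $h=2\alpha$, and define $r_q$ by $(1+h\nu_q)(1-h\mu)^{r_q}=1$. The bounds $x-x^2/2\le\log(1+x)\le x$ and $x\le-\log(1-x)\le x/(1-x)$ give

$$(1-\alpha\ell)\,\nu_q/\mu\le r_q\le\nu_q/\mu. \tag{11}$$

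**Lemma 2.** *Every iterate satisfies, for each $q\le p$,*
$$\dot u_q\ge0,\qquad y_q+z_q>0,\qquad 1+\dot u_q\ge\big(24(y_q+z_q)\big)^{-r_q}.$$

*Proof.* Drop the index $q$, and write $Y=y+z$ and $D=1+\dot u$. Let $\mathcal C$ be the set of vectors $(u,y,z,\dot u,\dot y,\dot z)$ satisfying
$$y,z\ge0,\qquad Y>0,\qquad\dot u,\dot y\ge0\ge\dot z,\qquad D\ge(24Y)^{-r}.$$
This set is convex because $Y^{-r}$ is convex. It contains the initial models, which have $y,z\ge\frac12$ and zero derivatives. By (2), the update (1) is the convex combination
$$\theta_i^{t+1}=\tfrac12\big(\theta_i^t-h\nabla f_{\lambda_i^t}(\theta_i^t)\big)+\big(M_{ii}^t-\tfrac12\big)\theta_i^t+\sum_{j\ne i}M_{ij}^t\theta_j^t,$$
with coefficients independent of $\xi$. It therefore suffices to show that one gradient step of size $h$ preserves $\mathcal C$.

Note that $h\nu\le1$ and $h\mu\le\frac12$. The step is
$$\begin{aligned}
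u^+&=u+h\Big[\nu(u+\xi)+w-\tfrac{3\nu}2\operatorname{sgn}(u)(|u|-2)_++\tfrac\mu4\phi'(y+u)-\tfrac\mu4\phi'(z-u)\Big],\\
y^+&=(1-h\mu)y+\tfrac{h\mu}4\phi'(y+u),\\
z^+&=(1-h\mu)z+\tfrac{h\mu}4\phi'(z-u).
\end{aligned}$$
The function $\phi'$ is nonnegative and nondecreasing, and $\dot y+\dot u\ge0\ge\dot z-\dot u$. So the sign conditions on $y,z,Y,\dot y,\dot z$ persist, and both $\phi'$ terms contribute nonnegatively to $\dot u^+$. Consequently
$$\dot u^+\ge(1-\tfrac{h\nu}2)\dot u+h\nu\ge0,\qquad D^+\ge(1-\tfrac{h\nu}2)D\ge\frac D{1+h\nu}.$$
For the last condition defining $\mathcal C$, there are three cases.

- If $|u|<2$, then $D^+\ge(1+h\nu)D$ and $Y^+\ge(1-h\mu)Y$. By the definition of $r$, the product $DY^r$ does not decrease.
- If $|u|\ge2$ and $Y\ge\frac1{12}$, then $Y^+\ge\frac1{24}$. The condition follows from $D^+\ge1$.
- If $|u|\ge2$ and $Y<\frac1{12}$, then one of the two values of $\phi'$ equals $1$. Hence
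$$Y^+\ge(1-h\mu)Y+\tfrac{h\mu}4\ge(1+2h\mu)Y\ge\frac Y{1-h\mu}.$$
Thus $(Y^+)^r\ge(1+h\nu)Y^r$, and again $DY^r$ does not decrease. ∎

*Proof of Theorem 2.* Smoothness follows from (9). Coercivity holds because $\phi$ grows linearly and $F_q$ grows like $\nu_qu_q^2/4$ in $u_q$. By (8), every point of $P_\xi$ is globally Pareto optimal. There $H$ is diagonal with entries $-\nu_q$, $\mu$, and $\ell$, and $\ker G^\top=\ker s$. Regularity follows. Reachability is proved with (c).

The map $w\mapsto s(\theta(w))$ is an affine bijection with slopes $1/\ell-1/\nu_q$ or $1/\ell$. Suppose that $\theta$ $\epsilon$-covers $\theta(w)\in P_\xi$. By (8), for small $\epsilon$, the vector $w'$ determined by $s(\theta(w'))=s(\theta)$ satisfies

$$\|w'-w\|\le C\epsilon,\qquad\|\theta-\theta(w')\|\le C\sqrt\epsilon. \tag{12}$$

*(a)* By (12), one iterate covers a fraction at most $C\epsilon^k$ of $P_\xi$. It covers nothing unless

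$$y_q+z_q\le C\sqrt\epsilon,\qquad|u_q+\xi_q+\ell v_q/\nu_q|\le C\sqrt\epsilon\qquad(q\le p). \tag{13}$$

Fix the random choices of the run, and one iterate. By Lemma 2, the map $\xi_q\mapsto u_q+\xi_q$ is increasing. Its derivative is at least $c\epsilon^{-r_q/2}$ wherever the first condition in (13) holds. Since $v_q$ does not depend on $\xi$, the second condition confines its value to a fixed interval of length $2C\sqrt\epsilon$. The admissible $\xi_q$ therefore have measure at most $C\epsilon^{(1+r_q)/2}$.

The coordinates of $\xi$ are independent. By (11), the expected fraction covered by this iterate is at most
$$C\epsilon^{k+\frac12\sum_q(1+r_q)}\le C\epsilon^{E_\alpha}.$$
The initial models violate (13). Summing over the other $W$ iterates proves (a).

*(b)* Suppose that a model with constant weight vector $\hat w$ covers a target at time $t$. Since $y_1\ge(1-\alpha\mu)^t\ge(1-\alpha\ell)^t$, (12) gives $(1-\alpha\ell)^t\le C\sqrt\epsilon$. Also $\ell v=(1-(1-\alpha\ell)^t)\hat w$, so (12) forces $|\hat w_1|\le\nu_1/2$ for small $\epsilon$.

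For such a weight, the region $\{u_1\ge1,\ z_1\le1\}$ is invariant. Indeed, $\phi'(z_1-u_1)=0$ there, and $u_1^+$ is at least
$$u_1+\alpha\big[\nu_1(u_1+\xi_1)+\hat w_1-\tfrac32\nu_1(u_1-2)_+\big].$$
This expression increases with $u_1$ and exceeds $1$ at $u_1=1$. The region contains $\theta^0$, whereas (12) requires $u_1\le\frac12+C\sqrt\epsilon$. This is a contradiction.

*(c)* Let $\beta$ be twice a common Lipschitz constant of the $g_q'$, valid for all $\xi$. For a target $\theta^*=\theta(w^*)$ with $s^*=s(\theta^*)$, use the weights given by

$$w_q(s_q)=\text{the projection of }\ w_q^*+\beta s_q^*-\beta s_q\ \text{ onto }[-4\ell,4\ell]. \tag{14}$$

These are functions of the losses, because the differences $L^j-L^m$ determine $s$. The resulting vector field is the negative gradient of the coercive function $\Phi=F-\sum_q\int_0^{s_q}w_q(t)\,dt$.

A critical point of $\Phi$ has the form $\theta_s$ with $g_q'(s_q)=w_q(s_q)$ for all $q$. We have $g_q'(s_q^*)=w_q^*$. For $s_q>s_q^*$, the choice of $\beta$ and (10) give $g_q'(s_q)>w_q(s_q)$, and the reverse holds for $s_q<s_q^*$. Hence $\theta^*$ is the only critical point. The gradient flow converges to it, which proves reachability.

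Near $\theta^*$, the function $\Phi$ is a quadratic with a unique minimizer, so its Hessian is positive definite. By compactness, $\|\nabla\Phi\|^2\ge c(\Phi-\min\Phi)$ on the initial sublevel set, uniformly in $(\xi,w^*)$. Gradient descent with a small constant step therefore converges linearly.

The rule (14) depends on the target only through $w^*+\beta s^*$. This vector is bounded, and for each $\xi$ it is an invertible diagonal affine function of $w^*$. One descent of length $O(\log(1/\epsilon))$ for each of its values on a grid of mesh $c\epsilon$ thus covers $P_\xi$. ∎

**Remark 1 (The bounds concern the same family).** One choice of the constants in Theorem 1 serves for all $\xi$. The local estimates are uniform in $\xi$. In Step 1, flows depend continuously on $\xi$, so we may use a finite net of the compact set of pairs $(\xi,\theta^*)$. Algorithm 1 is therefore a predefined run for this family. For every small $\alpha$, the optimal exponent of the work lies in $[E_\alpha,E]$.

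**Remark 2 (Arbitrary bounded initial models).** Let $d_0=k+3p$, and let $Q$ be a uniformly random $d\times d_0$ matrix with orthonormal columns. Consider the losses
$$L^j(\theta^0+Q^\top x)+\tfrac\mu2\|x-QQ^\top x\|^2$$
on $\mathbb R^d$, which have the same spectral data. For any predefined run, the points $\theta^0+Q^\top x_i^t$ form a predefined run on (7) whose losses are no larger.

If $\|x_i^0\|\le R_0$, concentration on the sphere gives $\|Q^\top x_i^0\|\le\frac12$ for all $i$, except with probability at most $2Nd_0e^{-d/(8R_0^2d_0)}$. So $W=\Omega(\epsilon^{-E_\alpha})$ holds for arbitrary initial models in this ball once $d\ge d_0+CR_0^2\log(1/\epsilon)$.

### C. Hypervolume Convergence

The hypervolume of a set of models is the volume of the points that lie above one of their loss vectors and below a reference point. For (7), take the reference point $\rho=\mathbf L(\theta(0))+\gamma\mathbf 1$, where $\gamma>0$ is a small constant. Let $\Gamma$ be the hypervolume of the Pareto set minus that of the archive.

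**Corollary 1.** *Let $\xi$ be uniform. Every run as in Theorem 2(a) has $\mathbb E\,\Gamma\ge cW^{-1/E_\alpha}$. For small $\alpha$, Algorithm 1 attains $\mathbb E\,\Gamma=\tilde O(W^{-1/E})$. The rule (14) attains $\Gamma=\tilde O(W^{-1/k})$.*

*Proof.* If $\theta(w)$ is not $\epsilon$-covered, the archive dominates none of the points $\mathbf L(\theta(w))+t\mathbf 1$ with $0\le t\le\epsilon$. These points lie below $\rho$ when $\epsilon\le\gamma/2$ and $w$ is in a small fixed cube about $0$. Their parametrization by $(w,t)$ is injective with constant nonzero Jacobian, because the differences $L^j-L^m$ are an invertible affine function of $w$.

Take $\epsilon=c'W^{-1/E_\alpha}$ with $c'$ small. By Theorem 2(a), at least half of the cube is uncovered in expectation. Hence $\mathbb E\,\Gamma\ge c\epsilon$.

Conversely, if $\mathbf L(\theta)\le\rho$ and $\gamma$ is small, then (8) gives $\theta_{s(\theta)}\in P_\xi$. Also $\mathbf L(\theta_{s(\theta)})\le\mathbf L(\theta)$. So $P_\xi$ accounts for the entire hypervolume, and the dominated region is bounded. An archive that $\epsilon$-covers $P_\xi$ loses a segment of length $O(\epsilon)$ on each line parallel to $\mathbf 1$, and therefore has $\Gamma=O(\epsilon)$. Theorem 1, Remark 1, and Theorem 2(c) now give the upper bounds. ∎

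Taking $p=m-1$ and $\nu_q=(\kappa-2)\mu$ gives $\ell/\mu=\kappa$ and $E=(m-1)(\kappa+1)/2$, as stated in the introduction.

## VI. Conclusion

Predefined parameter transfer lets weighted sums cover regular, reachable parts of a Pareto front that independent training from the same initial model can miss entirely. In the worst case and the small-step limit, each direction of negative curvature adds $\frac12(1+\nu_q/\mu)$ to the exponent of the work. On our examples, no choice of neighborhoods, transfer times, population size, or weight schedule removes these terms, whereas feedback from the losses removes all of them.

The lower bound is a worst-case statement. Benchmarks such as P1 and ZDT2 in [1] have straight Pareto sets, on which averaging preserves optimality, and can be much easier. The bound also assumes exact gradients and nonnegative scalar coefficients. We leave open whether it extends to momentum or to the element-wise coefficients permitted in [1], and what the exact exponent is at a fixed step size.
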